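\documentclass[leqno]{amsart}
\usepackage{amsthm,amsmath,amssymb,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathscr E}
\newcommand{\HH}{\mathscr H}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\DeclareMathOperator{\rank}{rank}

\title[Ex-post Core, Disclosure Core and REE Allocations]{Ex-post Core, Disclosure Core and Rational Expectations Equilibrium Allocations in Generic Smooth Economies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\thanks{\emph{JEL classification:} C71; D51; D82; D84.}

\begin{document}

\begin{abstract}
We prove a core equivalence theorem for rational expectations equilibria in large exchange economies where some agents have to infer their own utility from prices. There are $\ell$ goods and finitely many types of agents, with smooth concave utilities and state-independent endowments. The state has a density on an $m$-dimensional cube. Some types observe it, and the others have finite information partitions. An allocation is in the \emph{disclosure core} if, after some public announcement, each agent knows his bundle and the allocation is in the ex-post core for the updated utilities. For a residual set of utility profiles, the rational expectations equilibrium allocations coincide with the disclosure core if $m<\ell-1$, and are dense in it if $m>\ell-1$. In the second case none of them is in the ex-post core of the original economy, although every ex-post core allocation is a limit of them. For $m=\ell-1$, density can fail on an open set of economies.
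\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Under complete information, the competitive allocations of a large economy can be described without prices. They are the core allocations, both in an atomless economy (Aumann \cite{Aumann}) and in the presence of two or more large agents who are all alike (Shitovitz \cite{Shitovitz}). Under asymmetric information, the basic competitive concept is the rational expectations equilibrium (REE) of Radner \cite{Radner}, and a corresponding description has been much harder to find. Serrano et al.\ \cite{SVV} showed that core convergence fails for the coarse core of Wilson \cite{Wilson}. De Clippel \cite{deClippel} obtained convergence for a modified core, but to equilibria in which agents do not learn from prices.

\medskip
The positive results closest to ours concern the ex-post core. Einy et al.\ \cite{EMS} identified it with the set of REE allocations in atomless economies with finitely many states. Bhowmik and Cao \cite{BC} passed to a general probability space and allowed large agents. They proved that the ex-post core is non-empty and contains the REE allocations. In both papers the comparison with REE rests on each agent knowing his own utility function. As is pointed out in the introduction of \cite{BC}, what prices reveal is then irrelevant to every agent. This leaves open the case of \emph{common values}, for which REE was designed.

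\medskip
With common values an REE may fail to exist (Kreps \cite{Kreps}), and the general results depend on the dimensions of the state space and the price space. If the first is smaller, fully revealing equilibria exist generically (Radner \cite{Radner}, Allen \cite{Allen81,Allen82}). If they are equal, there are open sets of economies without equilibrium (Jordan and Radner \cite{JR}). If the first is larger, Jordan \cite{Jordan} found, for a residual set of economies, discontinuous equilibria arbitrarily close to full revelation. P\'alv\"olgyi and Venter \cite{PV} constructed discontinuous equilibria in the standard noisy asset market, and Ausubel \cite{Ausubel} obtained partially revealing equilibria in a class of economies with a special structure. These works produce particular equilibria. A core equivalence theorem has to account for all of them.

\medskip
The purpose of this paper is to prove such a theorem. We consider $\ell$ goods, an $m$-dimensional state with a density, and finitely many types with smooth concave utilities and state-independent endowments. Some types observe the state, and the others have finite partitions. Let an arbitrary $\sigma$-algebra be made public, and update the utilities accordingly. Consider the ex-post core allocations of the updated economy in which each agent knows his own bundle. We call the union of these sets the \emph{disclosure core}. Its definition does not mention prices. Theorem \ref{thm:main} shows that, for a residual set of utility profiles, the set of REE allocations equals the disclosure core when $m<\ell-1$ and is dense in it when $m>\ell-1$. In the latter case, a market in which agents learn only from the price can imitate the outcome of every public announcement. Full disclosure is one such announcement, and it gives the conclusions of Allen and Jordan in our model. The excluded dimension is a real exception, and density cannot be improved to equality.

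\medskip
The proof has three steps. A point of the disclosure core is first decomposed exactly into \emph{pools}, which are finite weighted sets of states that clear the market at a common price. This uses a familiar property of moment constraints (compare Winkler \cite{Winkler}). Pools of two states go back to Jordan \cite{Jordan}. Next, Sard's theorem allows us to spread the pools over a manifold while almost preserving the distribution of the state. Finally, a matching theorem selects pools which partition the state space, reproduce the prior exactly and all have different prices. Its conclusion is related to results of Sudakov \cite{Sudakov} and Graf and Mauldin \cite{GM} on one-to-one selections. Its proof combines random coding, in the spirit of Wyner \cite{Wyner}, with the Baire category method used for differential inclusions since Cellina \cite{Cellina}.

\medskip
Section \ref{sec:model} contains the model and the generic properties of pools. Section \ref{sec:core} states the main theorem and treats $m\le\ell-1$. Section \ref{sec:high} treats $m>\ell-1$, and Section \ref{sec:conclusion} discusses the scope of the results.

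\section{The Model and Associated Manifolds}\label{sec:model}

\subsection{The model}

The agents of a pure exchange economy $\E$ form a finite measure space $(T,\Sigma,\mu)$. There are $\ell\ge2$ goods, and the consumption set is $\R^\ell_+$. Put $d=\ell-1$ and $\mathbf 1=(1,\dots,1)$. The last good is the numeraire, and the price space $\Delta=\{p\in\R^\ell_{++}:p^\ell=1\}$ is identified with $\R^d_{++}$. The states of nature form a probability space $(\Omega,\mathscr F,\PP)$, where $\PP$ is the common prior. The following assumptions are in force throughout.

\medskip\noindent
(A$_1$) $T$ is partitioned into types $T^0,\dots,T^n$ of positive measure. Agents of type $r$ have endowment $a_r\in\R^\ell_{++}$, utility $U_r(\omega,x)$ and information $\mathscr F_r$. Either $\mu$ is atomless, or it has at least two atoms and all atoms are of the same type.

\medskip\noindent
(A$_2$) $\Omega=(0,1)^m$ with $m\ge1$, $\mathscr F$ is the Borel $\sigma$-algebra, and $\PP$ is absolutely continuous with respect to Lebesgue measure.

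\medskip\noindent
(A$_3$) There is a non-empty set $R\subseteq\{1,\dots,n\}$ of \emph{outsider} types. For $r\in R$, $\mathscr F_r$ is generated by a finite Borel partition $\Pi_r$. For the other types, called \emph{insiders}, $\mathscr F_r=\mathscr F$.

\medskip\noindent
(A$_4$) Each $U_r$ belongs to the set $\mathscr U$ of functions $U$ which are continuous on $\overline\Omega\times\R^\ell_+$, strictly increasing in $x$, and $C^\infty$ with $D_x^2U$ negative definite on $\overline\Omega\times\R^\ell_{++}$, and which satisfy
\[
\lim_{s\downarrow0}\frac{U(\omega,x+s\mathbf 1)-U(\omega,x)}{s}=\infty\qquad(\omega\in\overline\Omega,\ x\in\partial\R^\ell_+).
\]

\medskip
The condition on atoms in (A$_1$) is that of \cite{Shitovitz} and of \cite[Section 4]{BC}. In (A$_3$), type $0$ is an insider, the partitions need not be nested, and an outsider need not know his utility function. A typical member of $\mathscr U$ is $\sum_hc^h(\omega)\sqrt{x^h}$ with smooth positive coefficients.

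We fix all data except the utilities and identify $\E$ with $(U_0,\dots,U_n)\in\mathscr U^{n+1}$. Convergence in $\mathscr U$ means locally uniform convergence on $\overline\Omega\times\R^\ell_+$, together with locally uniform convergence of all derivatives on $\overline\Omega\times\R^\ell_{++}$. By concavity, the limit in (A$_4$) is monotone and hence uniform on compact sets. It follows that $\mathscr U$ is a $G_\delta$ subset of a separable Fr\'echet space. Thus residual subsets of $\mathscr U^{n+1}$ are dense.

For a probability measure $\nu$ on $\overline\Omega$, put $U_r^\nu=\int U_r(\omega,\cdot)\,d\nu(\omega)$. By (A$_4$), $U^\nu_r$ has a unique maximizer $\xi_r(p,\nu)$ on the budget set $\{x\ge0:\langle p,x\rangle\le\langle p,a_r\rangle\}$, and this maximizer is interior. Let $\zeta_r(p,\nu)\in\R^d$ consist of the first $d$ coordinates of $\mu(T^r)(\xi_r(p,\nu)-a_r)$. Put
\[
X(p,\omega)=\sum_{r\notin R}\zeta_r(p,\delta_\omega),\qquad Z(p,\omega)=\sum_{r=0}^n\zeta_r(p,\delta_\omega).
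\]
The zeros of $Z(\cdot,\omega)$ are the Walrasian prices in state $\omega$. They form a non-empty valued correspondence with closed graph, which therefore has a Borel selection.

We record the usual formula for the derivative of demand. Suppose that the utility function has gradient $\kappa p$ and Hessian $H$ at the demanded bundle $x$. Let the price change by $\dot p$, and let the gradient at the fixed point $x$ change by $\dot g$. Differentiating the first order conditions gives
\begin{equation}\label{eq:slutsky}
\dot x=W(\kappa\dot p-\dot g)-\frac{\langle x-a_r,\dot p\rangle}{p^\top H^{-1}p}H^{-1}p,\qquad W=H^{-1}-\frac{H^{-1}pp^\top H^{-1}}{p^\top H^{-1}p}.
\end{equation}
The matrix $W$ is negative semidefinite with kernel $\R p$, so its upper left $d\times d$ block is invertible.

\subsection{Pools associated with $\E$}

Let $A_k=\{\alpha\in\R^k_{++}:\sum_i\alpha_i=1\}$ and $M_k=\Delta\times\Omega^k\times A_k$. We regard $M_k$ as an open subset of a Euclidean space and write its points as $z=(p,\omega_1,\dots,\omega_k,\alpha)$. Let $M_k^*$ be the open subset on which the $k$ states are distinct.

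A \emph{pattern of size $k$} is a family $\tau=(\tau_r)_{r\in R}$ of partitions of $\{1,\dots,k\}$. Write $\tau_r(i)$ for the block containing $i$, and put $\tau_r(i)=\{i\}$ for $r\notin R$. An index $i$ is \emph{linked} if $\tau_r(i)\ne\{i\}$ for some $r$, and $\tau$ is \emph{linked} if all its indices are. Define
\[
\nu_{r,i}=\frac{\sum_{j\in\tau_r(i)}\alpha_j\delta_{\omega_j}}{\sum_{j\in\tau_r(i)}\alpha_j},\qquad Z_i^\tau(z)=\sum_{r=0}^n\zeta_r(p,\nu_{r,i}).
\]
The map $Z^\tau=(Z^\tau_1,\dots,Z^\tau_k):M_k\to\R^{kd}$ is $C^\infty$. Let $K^\tau$ be its zero set in $M^*_k$. For $k=1$ we have $Z^\tau=Z$, and we denote the zero set by $K^1$.

The \emph{true pattern} of $z$ puts $i$ and $j$ in the same block of $\tau_r$ when $\omega_i$ and $\omega_j$ lie in the same cell of $\Pi_r$. We call $z\in M_k$ a \emph{pool} if $Z^\tau(z)=0$ for its true pattern $\tau$. In words, if the public belief is $\sum_i\alpha_i\delta_{\omega_i}$ and each agent adds his private information, then $p$ clears the market in each of the $k$ states. The \emph{outcome} of the pool at $i$ is
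\[
o(z,i)=\big(p,\xi_0(p,\nu_{0,i}),\dots,\xi_n(p,\nu_{n,i})\big).
\]
The \emph{barycentre} of a finite measure $\Lambda$ on pools is the measure
\[
b(\Lambda)=\int\sum_i\alpha_i\delta_{\omega_i}\,d\Lambda(z)
\]
on $\Omega$. Since the weights are positive, $b(\Lambda)\le\PP$ implies that each $\omega_i$ has an absolutely continuous distribution under $\Lambda$. We write $\|\cdot\|$ for the total variation norm.

\begin{definition}\label{def:nondeg}
An economy is \emph{nondegenerate} if it satisfies (N$_1$) and, in case $m>d$, also (N$_2$) and (N$_3$).
\begin{itemize}
\item[(N$_1$)] For each pattern $\tau$, $DZ^\tau$ is surjective on $K^\tau$. Thus $K^\tau$ is empty or is a manifold of dimension
\[
d_k=\dim M_k-kd=m+(k-1)(m+1-d).
\]
\item[(N$_2$)] Almost everywhere on $K^1$,
\[
\rank D_\omega X=\rank D_\omega Z=d<\rank D_\omega(X,Z).
\]
\item[(N$_3$)] For each linked $\tau$ and all $i\ne j$, almost everywhere on $K^\tau$,
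\begin{itemize}
\item[(a)] the derivative of $Z^\tau$ with respect to $((\omega_l)_{l\ne i},\alpha)$ has rank greater than $(k-1)d$;
\item[(b)] the derivative of $(Z^\tau_l)_{l\ne j}$ with respect to $(p,(\omega_l)_{l\ne i,j})$ has rank $(k-1)d$.
\end{itemize}
\end{itemize}
Null sets of a manifold are understood with respect to its volume measure.
\end{definition}

\begin{proposition}\label{prop:generic}
The nondegenerate economies form a residual subset of $\mathscr U^{n+1}$.
\end{proposition}

\begin{proof}
Fix a pattern $\tau$ of size $k$ and a compact set $L\subseteq M_k^*$. Let $B(\E)$ consist of the points of $K^\tau\cap L$ at which some rank condition imposed on $\tau$ by (N$_2$) or (N$_3$) fails. If no such condition is imposed, $B(\E)$ is empty. Let $\mathbf G$ be the set of economies for which $DZ^\tau$ is surjective on $K^\tau\cap L$ and every projection of $B(\E)$ onto $d_k$ coordinates is Lebesgue null. A subset of a $d_k$-dimensional submanifold is null exactly when all these projections are null. As countably many pairs $(\tau,L)$ suffice, we only need to show that $\mathbf G$ is a dense $G_\delta$.

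Both $Z^\tau$ and $DZ^\tau$ are jointly continuous in $(z,\E)$. Hence the surjectivity condition is open, and $B$ is compact-valued and upper hemicontinuous. The measure of each projection of $B(\E)$ is therefore upper semicontinuous in $\E$. So $\mathbf G$ is a $G_\delta$.

For density, fix $\E$ and a relatively compact open neighbourhood $V$ of $L$ in $M^*_k$. Write $x_{r,i}=\xi_r(p,\nu_{r,i})$. Choose a smooth function $\chi$ with compact support in $\Omega\times\R^\ell_{++}$ which equals $1$ near all points $(\omega_i,x_{r,i})$ arising from $z\in\overline V$. Let $\E_\lambda$ have utilities $U_r+\chi\lambda_r$, where the $\lambda_r$ are polynomials in $(\omega,x)$ of degree at most $3k$. For $\lambda$ in a small open ball $O$ around $0$, we have $\E_\lambda\in\mathscr U^{n+1}$, and the corresponding points for $\E_\lambda$ remain in the interior of $\{\chi=1\}$.

Since the states are distinct, the derivatives of $\lambda_r$ up to order two can be prescribed arbitrarily at the $k$ points $(\omega_i,x_{r,i})$. By \eqref{eq:slutsky}, changing $D_x\lambda_0$ at the $i$th point moves $Z_i^\tau$ in any desired direction and fixes the other components, to first order. Hence
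\[
\mathbf K=\{(z,\lambda)\in V\times O:Z^\tau(z;\E_\lambda)=0\}
\]
is a manifold.

\medskip\noindent
{\bf Claim.} \emph{Each rank condition imposed on $\tau$ holds almost everywhere on $\mathbf K$.}

\begin{proof}[Proof of the Claim]
Write the condition as $J\neq0$, where $J$ is a sum of squares of minors. Fix $(z,\lambda)\in\mathbf K$. Let $\mathscr A$ be the affine space of parameters which give, for all $r$ and $i$, the same gradient of $U_r^{\nu_{r,i}}$ at $x_{r,i}$ as $\lambda$ does. For $\lambda'\in\mathscr A\cap O$ all demands are unchanged, so $(z,\lambda')\in\mathbf K$. By \eqref{eq:slutsky}, $J(z,\cdot)$ extends from $\mathscr A\cap O$ to a rational function on $\mathscr A$. We show that this function is not identically zero.

The mixed derivatives $D_\omega D_xU_r(\omega_i,x_{r,i})$ are unrestricted on $\mathscr A$. For $k=1$, those of type $0$ and of one outsider type make $D_\omega X$ and $D_\omega Z$ arbitrary $d\times m$ matrices. As $m>d$, the conditions in (N$_2$) can be met.

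For (N$_3$), choose $r$ and $l\ne i$ with $l\in\tau_r(i)$. Add $g/\alpha_l$ to $D_xU_r(\omega_l,x_{r,i})$ and subtract $g/\alpha_i$ from $D_xU_r(\omega_i,x_{r,i})$. This keeps us in $\mathscr A$. It changes the derivative of $\xi_r(p,\nu_{r,i})$, for a transfer of weight from $i$ to $l$, by a non-zero multiple of $Wg$. So we can arrange that $D_\alpha Z_i^\tau\ne0$. Next divide $D^2_xU_0(\omega_i,x_{0,i})$ by a large number. This multiplies the corresponding $W$ by that number and leaves the second term of \eqref{eq:slutsky} unchanged, so $D_pZ_i^\tau$ becomes invertible.

Finally, use the mixed derivatives of $U_0$ to make the $\omega$-derivative of $\zeta_0(p,\delta_\omega)$ equal to $sA$ at every $\omega_l$, where $A:\R^m\to\R^d$ is a fixed surjection. Divide the $\omega$-columns of $DZ^\tau$ by $s$ and let $s\to\infty$. In the limit matrix, $\omega_l$ enters only the $l$th block of rows, through $A$. Since $D_\alpha Z_i^\tau\neq0$ and $D_pZ^\tau_i$ is invertible, this matrix satisfies (a) and (b). Hence they hold for large $s$.

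It follows that $J$ vanishes to infinite order at no point of $\mathbf K$. In local coordinates, each zero of $J$ is thus a regular zero of $J$ or of one of its derivatives. So $\{J=0\}$ is covered by countably many hypersurfaces.
\end{proof}

By Sard's theorem, almost every $\lambda$ is a regular value of the projection $\mathbf K\to O$. For such $\lambda$, $DZ^\tau(\cdot\,;\E_\lambda)$ is surjective at all zeros in $V$. By the Claim and Fubini's theorem in charts adapted to the projection, $B(\E_\lambda)$ is null in the fibre for almost every $\lambda$. Thus $\E_\lambda\in\mathbf G$ for arbitrarily small $\lambda$.
\end{proof}

\section{The Disclosure Core and Rational Expectations\\ Equilibrium Allocations}\label{sec:core}

An \emph{allocation} is a jointly measurable function $f:T\times\Omega\to\R^\ell_+$ such that $\int_Tf(\cdot,\omega)\,d\mu=\sum_r\mu(T^r)a_r$ almost surely. We identify allocations which agree almost everywhere, and use the topology of convergence in $\mu\otimes\PP$-measure. Measurability with respect to a sub-$\sigma$-algebra of $\mathscr F$ is understood up to null sets. These conventions exclude the non-measurable allocation of \cite[Example 3.9]{BC}.

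For a $\sigma$-algebra $\HH\subseteq\mathscr F$, let $\nu_r^\HH(\omega)$ be the conditional distribution of the state given $\mathscr F_r\vee\HH$. Let $\E^\HH(\omega)$ be the complete information economy in which type $r$ has endowment $a_r$ and utility $U_r^{\nu}$ with $\nu=\nu_r^\HH(\omega)$. As usual, an allocation of this economy is in its core if no coalition of positive measure can redistribute its endowment so that almost all its members are strictly better off.

\begin{definition}
Let $\mathbf C^\HH(\E)$ be the set of allocations $f$ such that
\begin{itemize}
\item[(i)] $f(t,\cdot)$ is $\mathscr F_r\vee\HH$-measurable for each $r$ and almost all $t\in T^r$;
\item[(ii)] $f(\cdot,\omega)$ is in the core of $\E^\HH(\omega)$ for almost all $\omega$.
\end{itemize}
The \emph{ex-post core} is $\mathbf C(\E)=\mathbf C^{\mathscr F}(\E)$. The \emph{disclosure core} is
\[
\mathbf D(\E)=\bigcup_{\HH\subseteq\mathscr F}\mathbf C^\HH(\E).
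\]
\end{definition}

\begin{definition}
An allocation $f$ and an $\HH$-measurable function $\pi:\Omega\to\Delta$ form an \emph{$\HH$-equilibrium} if, for each $r$ and almost all $(t,\omega)\in T^r\times\Omega$,
\[
f(t,\omega)=f_r(\omega):=\xi_r\big(\pi(\omega),\nu_r^\HH(\omega)\big).
\]
Its \emph{outcome function} is $o^*=(\pi,f_0,\dots,f_n)$. If $\HH=\sigma(\pi)$, it is a \emph{rational expectations equilibrium} \cite{Radner}. The set of allocations of such equilibria is denoted by $REE(\E)$.
\end{definition}

Our main result is the following theorem.

\begin{theorem}\label{thm:main}
Assume {\rm(A$_1$)--(A$_4$)}. For every nondegenerate economy $\E$, and hence for a residual set of economies, the following statements hold.
\begin{itemize}
\item[(i)] If $m<\ell-1$, then $REE(\E)=\mathbf D(\E)$. If $m<\ell-2$, both sets equal $\mathbf C(\E)$.
\item[(ii)] If $m>\ell-1$, then
\[
REE(\E)\subseteq\mathbf D(\E)\subseteq\overline{REE(\E)}\qquad\text{and}\qquad REE(\E)\cap\mathbf C(\E)=\emptyset .
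\]
Moreover, for every $\HH$-equilibrium and every $\varepsilon>0$, there is an REE whose outcome function is within $\varepsilon$ of the given one with probability greater than $1-\varepsilon$.
\end{itemize}
\end{theorem}

Both parts rely on the next two results, which do not require nondegeneracy.

\begin{proposition}\label{prop:rep}
An allocation is in $\mathbf D(\E)$ if and only if it is the allocation of an $\HH$-equilibrium for some $\HH$. It is in $\mathbf C(\E)$ if and only if one can take $\HH=\mathscr F$. In particular, $REE(\E)\subseteq\mathbf D(\E)$ and $\mathbf C(\E)\ne\emptyset$.
\end{proposition}

\begin{proof}
Walrasian allocations are core allocations, so the allocation of an $\HH$-equilibrium is in $\mathbf C^\HH(\E)$. Conversely, let $f\in\mathbf C^\HH(\E)$. For continuous, strictly increasing and concave utilities, a strictly positive total endowment and the condition on atoms in (A$_1$), every core allocation is Walrasian \cite{Aumann,Shitovitz}. Let $\pi(\omega)$ be the supporting price in $\E^\HH(\omega)$.

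As demand is single-valued, $f(t,\omega)$ equals its average $f_r(\omega)$ over $T^r$ almost everywhere. By Fubini's theorem, $f_r$ is $\mathscr F_r\vee\HH$-measurable. The price $\pi(\omega)$ is the normalized gradient of the updated utility of type $r$ at $f_r(\omega)$. So $\pi$ is $\mathscr F_r\vee\HH$-measurable for every $r$. Adjoining $\sigma(\pi)$ to $\HH$ therefore changes no beliefs, and $(f,\pi)$ is an $\HH\vee\sigma(\pi)$-equilibrium. Finally, a Borel selection of Walrasian prices gives an $\mathscr F$-equilibrium.
\end{proof}

Up to null sets, every $\HH\subseteq\mathscr F$ is generated by a Borel function $h:\Omega\to[0,1]$.

\begin{lemma}\label{lem:decomp}
Let $o^*$ be the outcome function of a $\sigma(h)$-equilibrium. There are an integer $k_0\ge2$ and a measure $\Lambda$ on pools of size at most $k_0$, with $b(\Lambda)=\PP$, such that almost every pool $z$ has distinct states, has a common value $h(z)$ of $h$ at these states, and satisfies $o(z,i)=o^*(\omega_i)$ for all $i$.
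\end{lemma}

\begin{proof}
We may assume that $\pi$ is a function of $h$, and that $f_r=x_{r,C}(h)\gg0$ on each cell $C\in\Pi_r$, $r\in R$. Put $g_r(\omega)=D_xU_r(\omega,f_r(\omega))$ and
\[
\varphi(\omega)=\Big(1_C(\omega)\big[g_r(\omega)-g_r^\ell(\omega)\pi(\omega)\big]\Big)_{r\in R,\ C\in\Pi_r}.
\]
Let $k_0-1$ be the dimension of this vector. The function $\varphi$ is bounded on each level set of $h$. After multiplying it by a positive function of $h$, we may assume that it is bounded. The first order conditions of the outsiders give $\mathbb E[\varphi\mid h]=0$.

Call a weighted tuple of at most $k_0$ states \emph{admissible} if $h$ is constant on it and $\sum_i\alpha_i\varphi(\omega_i)=0$. Call a measure $Q\le\PP$ \emph{balanced} if $\int_B\varphi\,dQ=0$ for all $B\in\sigma(h)$. We claim that a balanced $Q\ne0$ dominates the barycentre of a non-zero measure on admissible tuples.

Under $Q/\|Q\|$, draw an infinite sequence of states which are independent and identically distributed given $h$. Their $\varphi$-values are almost surely dense in the conditional support of $\varphi$. As the conditional mean is zero, each non-zero linear functional on the span of this support is positive at some sampled value. By separation, $0$ lies in the convex hull of the sample. By Carath\'eodory's theorem and exchangeability, it lies in the convex hull of the first $k_0$ values with positive probability. On this event, choose the representing weights of least Euclidean norm. The resulting barycentre is at most $k_0Q/\|Q\|$, and rescaling proves the claim.

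Starting from $\PP$, repeatedly subtract such a barycentre, each time taking at least half of the supremum of the masses available. The remainders are balanced and the suprema tend to zero. The limit of the remainders is balanced and is dominated by each of them, so it vanishes by the claim. Thus $\PP$ is the barycentre of a measure on admissible tuples.

Delete zero weights, merge equal states, and attach to each tuple its common price $p=\pi(\omega_i)$. If the tuple meets $C\in\Pi_r$, admissibility says that $x_{r,C}(h)$ satisfies the first order condition for the tuple conditioned on $C$. This bundle also exhausts the budget. Hence $\xi_r(p,\nu_{r,i})=f_r(\omega_i)$ for outsiders, and the same is clear for insiders. Since $f$ is feasible, almost every tuple is a pool with the required outcomes.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
Let $m<d$ and $f\in\mathbf D(\E)$. Choose a $\sigma(h)$-equilibrium $(f,\pi)$ and a measure $\Lambda$ as in Lemma \ref{lem:decomp}. Draw two pools $z,z'$ with distribution $\Lambda$ which have the same price and are independent given that price. If $h$ is not $\sigma(\pi)$-measurable, then $h(z)\ne h(z')$ with positive probability.

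On this event, $z$ and $z'$ have no state in common. Concatenate them with weights $(s\alpha,(1-s)\alpha')$, $0<s<1$. Let $\tau$ be the pattern which keeps the blocks of $z$ and those of $z'$ separate. The beliefs do not depend on $s$, so we obtain a curve in $K^\tau$ with non-zero velocity along which $\omega_1$ is constant. As $\dim K^\tau\le m$, the state $\omega_1$ is a critical value of the projection $K^\tau\to\Omega$ onto the first state. By Sard's theorem, the union over all $\tau$ of these critical values is null. This contradicts the absolute continuity of the distribution of $\omega_1$. Hence $\sigma(h)=\sigma(\pi)$ and $f\in REE(\E)$.

If $m<d-1$, then $d_k<m$ for all $k\ge2$, so almost every pool has size one. Thus $f_r(\omega)=\xi_r(\pi(\omega),\delta_\omega)$ almost surely, and $f\in\mathbf C(\E)$.
\end{proof}

The next example shows that the dimension $m=\ell-1$ has to be excluded. Its mechanism is that of Jordan and Radner \cite{JR}.

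\begin{example}\label{ex:equal}
Let $m=d$ and let $\PP$ be uniform. There are two types of equal measure with $a_0=a_1=\mathbf 1$, and type $1$ has no private information. For a small $\varepsilon>0$, put
\[
U_0(\omega,x)=\sum_{h\le d}(1+\varepsilon\omega^h)\sqrt{x^h}+\sqrt{x^\ell},\qquad
q(\omega)=\mathbf 1+\varepsilon\big((\omega^1-\tfrac12)^2,\omega^2,\dots,\omega^d,0\big).
\]
Then $y(\omega)=2\cdot\mathbf 1-\xi_0(q(\omega),\delta_\omega)\gg0$ on $\overline\Omega$. Put $U_1(\omega,x)=\sum_hq^h(\omega)\sqrt{y^h(\omega)x^h}$. The price $q(\omega)$ is Walrasian in state $\omega$. All cross-price derivatives of demand are positive, so it is the only Walrasian price and it is regular.

By upper hemicontinuity of Walrasian equilibria, there is a compact set in $\R^\ell_{++}$ which contains the equilibrium bundles of all nearby economies, for all states and all beliefs of type $1$. Every economy close enough to ours then has two properties. First, for each bundle in this compact set, the marginal rates of substitution of type $0$ are an injective function of $\omega$, because they are $C^1$-close to an injective affine function. Second, the Walrasian price $\tilde q(\omega)$ is unique and $C^1$-close to $q$. So $\tilde q$ maps two disjoint open sets diffeomorphically onto the same open set.

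Suppose that such an economy has an REE $(f,\pi)$. Then $f_1$ is a function of $\pi$, and so is $f_0$ by feasibility. By the first property, $\omega$ is almost surely a function of $\pi$. Hence everyone is fully informed and $\pi=\tilde q$. But $\tilde q$ is not injective on any set of full measure. Thus $REE(\E)=\emptyset\ne\mathbf C(\E)$ on an open set of economies.
\end{example}

\section{The Higher Dimensional Case}\label{sec:high}

In this section $m>d$ and $\E$ is nondegenerate. The measure in Lemma \ref{lem:decomp} need not describe an REE, because several pools may share a price or a state. We remove both defects by a small perturbation.

\subsection{Diffuse measures on pools}

Fix $k_0\ge2$, and let $K$ be the standard Borel space of pools of size between $2$ and $k_0$. A finite measure $\Lambda$ on $K$ is \emph{diffuse} if
\[
\Lambda\{z:p=\phi(\omega_i)\}=\Lambda\{z:\omega_j=\psi(\omega_i)\}=0
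\]
for all $i\ne j$ and all Borel maps $\phi:\Omega\to\Delta$ and $\psi:\Omega\to\Omega$. Atoms of conditional distributions can be selected measurably. So this means that, given any one state of the pool, the price and each other state have atomless distributions. Diffuseness passes to countable sums of finite total mass and to absolutely continuous measures.

\begin{lemma}\label{lem:trim}
Let $\Lambda$ be a finite measure on pools whose weights are all at least $\gamma>0$, and let $Q$ be a finite measure on $\Omega$. There is $\Lambda'\le\Lambda$ with $b(\Lambda')\le Q$ and
\[
\|\Lambda-\Lambda'\|\le\gamma^{-1}\|(b(\Lambda)-Q)^+\|.
\]
\end{lemma}

\begin{proof}
Let $\theta:\Omega\to[0,1]$ be the density of $b(\Lambda)\wedge Q$ with respect to $b(\Lambda)$, and put $d\Lambda'=\min_i\theta(\omega_i)\,d\Lambda$. Then $b(\Lambda')\le\theta\,b(\Lambda)\le Q$. The estimate follows by integrating $1-\min_i\theta(\omega_i)\le\gamma^{-1}\sum_i\alpha_i(1-\theta(\omega_i))$.
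\end{proof}

\begin{lemma}\label{lem:smooth}
Let $o^*$ be a Borel function on $\Omega$. Let $\Lambda$ be a measure on pools of size at most $k_0$ with distinct states, such that $b(\Lambda)\le\PP$ and $o(z,i)=o^*(\omega_i)$ almost everywhere for all $i$. For each $\varepsilon>0$, there is a diffuse measure $\Lambda'$ with $b(\Lambda')\le b(\Lambda)$ and $\|\Lambda'\|>\|\Lambda\|-\varepsilon$, which is concentrated on
\[
K(o^*,\varepsilon)=\{z\in K:|o(z,i)-o^*(\omega_i)|<\varepsilon\text{ for all }i\}.
\]
\end{lemma}

\begin{proof}
An unlinked state of a pool is known to all agents and does not affect the beliefs at the other states. Split off each such state with its share of the mass, and replace it by the \emph{doubled pool} $(p,\omega,\omega,(\frac12,\frac12))$. This changes neither the barycentre nor the outcomes. Now every pool has a linked true pattern, and either has distinct states or is doubled.

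At pools with distinct states, $DZ^\tau$ is surjective by (N$_1$). Consider a doubled pool. Varying $p$ and both states together moves $(Z^\tau_1,Z^\tau_2)$ through the whole diagonal, by (N$_1$) for $k=1$. Moreover, $Z^\tau_1-Z^\tau_2=X(p,\omega_1)-X(p,\omega_2)$. So $DZ^\tau$ is surjective whenever $D_\omega X$ is. The exceptional set in (N$_2$) is null in the $m$-dimensional manifold $K^1$, and hence projects to a null set of states. Thus $DZ^\tau$ is surjective at $\Lambda$-almost every pool.

For a linked $\tau$, consider the manifold of zeros of $Z^\tau$ at which $DZ^\tau$ is surjective, where we require distinct states only if $k\ge3$. Let $N^\tau$ be its open subset on which all the projections $e_i(z)=\omega_i$ are submersions. The critical values of $e_i$ are null by Sard's theorem, and $e_i$ has an absolutely continuous distribution. Hence $\Lambda$-almost every pool lies in $N^\tau$, where $\tau$ is its true pattern.

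Up to an arbitrarily small mass, $\Lambda$ is a finite sum of measures, each of which has a single true pattern $\tau$ and is carried by a compact subset of a chart of $N^\tau$. It suffices to treat one such summand, which we again call $\Lambda$. In the chart, put $z^\delta=z+\delta u$, where $u$ is independent of $z$ and uniform on the unit ball. For small $\delta>0$, let $\Lambda^\delta$ be the resulting measure on $N^\tau$. It is absolutely continuous with respect to volume.

\medskip\noindent
{\bf Claim 1.} \emph{If $z$ is distributed according to a measure $\Gamma\le\Lambda$, then the distribution of $e_i(z^\delta)$ converges to that of $e_i(z)$ in total variation as $\delta\to0$.}

\begin{proof}[Proof of Claim 1]
Fix $z$ and complete the submersion $e_i$ to a local diffeomorphism $\Phi$. The maps $u\mapsto(\Phi(z+\delta u)-\Phi(z))/\delta$ converge in $C^1$ on the unit ball to the isomorphism $D\Phi(z)$. By the change of variables formula and Scheff\'e's lemma, their distributions converge in total variation. So the distribution of $(e_i(z^\delta)-e_i(z))/\delta$ converges in total variation to the distribution $\kappa_z$ of $De_i(z)u$. By dominated convergence, we may replace $e_i(z^\delta)$ by $e_i(z)+\delta De_i(z)u$.

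The map $z\mapsto\kappa_z$ is continuous in total variation. Partition the compact support into finitely many Borel sets, on each of which $\kappa_z$ is within $\eta$ of a fixed measure. Replacing $\kappa_z$ by that measure causes an error of at most $\eta\|\Gamma\|$, for every $\delta$. On each set we are left with an absolutely continuous measure convolved with an approximate identity, and this converges in total variation. As $\eta>0$ is arbitrary, the claim follows.
\end{proof}

Since $\alpha_i(z^\delta)\to\alpha_i(z)$ uniformly, Claim 1 with $\Gamma=\alpha_i\Lambda$ gives $\|b(\Lambda^\delta)-b(\Lambda)\|\to0$, where $b$ is defined on $N^\tau$ by the same formula as on pools.

Now take $\Gamma=\Lambda$, and let $g$ be a Borel function from $\Omega$ to a Euclidean space. By Lusin's theorem, $g$ is uniformly continuous on a compact set which contains $e_i(z)$ outside an event of small measure. By Claim 1, this set also contains $e_i(z^\delta)$ outside an event of small measure. Hence $g(e_i(z^\delta))\to g(e_i(z))$ in measure.

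Apply this to $o^*$ and to the indicators of the cells of the $\Pi_r$. Outside an event whose measure tends to zero, $z^\delta$ has true pattern $\tau$ and is therefore a pool. As outcomes are continuous for a fixed pattern, we may also assume that $z^\delta\in K(o^*,\varepsilon)$. Restrict $\Lambda^\delta$ to these pools and apply Lemma \ref{lem:trim} with $Q=b(\Lambda)$. The weights are bounded below uniformly in small $\delta$, so the total loss of mass tends to zero. The next claim completes the proof.

\medskip\noindent
{\bf Claim 2.} \emph{For $i\ne j$ and Borel maps $\phi,\psi$, the sets $\{p=\phi(\omega_i)\}$ and $\{\omega_j=\psi(\omega_i)\}$ are null in $N^\tau$.}

\begin{proof}[Proof of Claim 2]
If $k=2$, the zeros with $\omega_1=\omega_2$ form a manifold of dimension $m+1<d_2$. So in all cases the conditions in (N$_3$) hold almost everywhere on $N^\tau$. At such a point, let $V_i$ be the kernel of $De_i$ in the tangent space of $N^\tau$. It has dimension $d_k-m$. By (a), its subspace $\{\dot p=0\}$ has dimension at most
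\[
(\dim M_k-m-d)-(k-1)d-1=d_k-m-1.
\]
By (b), its subspace $\{\dot\omega_j=0\}$ has dimension at most
\[
(\dim M_k-2m)-(k-1)d=d_k-m-(m-d).
\]
Both subspaces are proper, since $m>d$. Hence $\omega_i$ and some coordinate of $p$ form part of a local coordinate system on $N^\tau$. The same is true of $\omega_i$ and some coordinate of $\omega_j$. Fubini's theorem gives the claim.
\end{proof}
The measure obtained is absolutely continuous on $N^\tau$, so it is diffuse.
\end{proof}

\begin{corollary}\label{cor:fill}
Every measure $Q\le\PP$ is the barycentre of a diffuse measure on $K$.
\end{corollary}

\begin{proof}
A Borel selection of Walrasian prices represents $Q$ as the barycentre of a measure on pools of size one. By Lemma \ref{lem:smooth}, some diffuse measure has barycentre at most $Q$ and mass at least $\|Q\|/2$. Repeat with the remainder and sum.
\end{proof}

\subsection{A matching theorem}

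Let $S$ be the disjoint union of $\Delta$ and $\Omega$. We call $p,\omega_1,\dots,\omega_k\in S$ the \emph{vertices} of a pool.

\begin{theorem}\label{thm:match}
Let $\Lambda_0$ be a diffuse measure with $b(\Lambda_0)=\PP$, and let $K_*\subseteq K$ be a Borel set with $\Lambda_0(K_*)>1-\varepsilon$. There are a measure $\Lambda$ on $K$ and a Borel map $\Psi:S\to K$ such that $b(\Lambda)=\PP$, $\Lambda(K_*)>1-\varepsilon$, and $\Psi(x)=z$ for $\Lambda$-almost every pool $z$ and every vertex $x$ of $z$.
\end{theorem}

\begin{proof}
Choose a Borel injection $F:K\to[0,1)$. There is a Polish topology on $K$, with the given Borel sets, in which $F$, $1_{K_*}$, the size, the vertices and the weights are all continuous \cite[Section 13]{Kechris}. Let $\mathscr D$ be the set of diffuse measures with barycentre $\PP$. Its weak closure $\overline{\mathscr D}$ in the probability measures on $K$ is a Polish space, and all members of $\overline{\mathscr D}$ have barycentre $\PP$. Define
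\[
\mathrm{err}(\Lambda)=\inf_g\int_K\ \sum_{x\text{ vertex of }z}|F(z)-g(x)|\,d\Lambda(z),
\]
where $g$ runs through the bounded continuous functions on $S$. This function of $\Lambda$ is upper semicontinuous. Let $\Lambda^S$ be the sum of the distributions of the vertices. The continuous functions are dense in $L_1(\Lambda^S)$, so the infimum is unchanged if $g$ is allowed to be bounded and Borel.

If $\mathrm{err}(\Lambda)=0$, a minimizing sequence is Cauchy in $L_1(\Lambda^S)$. Its limit $g$ satisfies $g(x)=F(z)$ at all vertices of almost every pool. Then $\Psi=F^{-1}\circ g$, extended arbitrarily, has the required property. The condition $\Lambda(K_*)>1-\varepsilon$ defines a non-empty open subset of $\overline{\mathscr D}$. By Baire's theorem, it is therefore enough to approximate each $\Lambda\in\mathscr D$ weakly by members of $\mathscr D$ with arbitrarily small $\mathrm{err}$.

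\medskip
Fix $\Lambda\in\mathscr D$, $\eta>0$, and a finite set $\mathscr G$ of continuous functions $K\to[-1,1]$ which includes the constant $1$. Take an integer $N>1/\eta$, and call $c(z)=\lfloor NF(z)\rfloor$ the \emph{colour} of $z$. Draw $z$ from $\Lambda$ and then an index $i$ with probability $\alpha_i$. The state $\omega_i$ has distribution $\PP$. Let $\Lambda_\omega$ be the conditional distribution of $(z,i)$ given $\omega_i=\omega$. For $0\le j<N$, put
\[
\beta_j(\omega)=\Lambda_\omega\{c(z)=j\}\quad(\omega\in\Omega),\qquad \beta_j(p)=1/N\quad(p\in\Delta).
\]
For almost every $z$, we have $\beta_{c(z)}(x)>0$ at all its vertices. Let $K^\gamma$ be the set of pools for which these numbers and all the weights are at least $\gamma$. Choose $\gamma>0$ with $\Lambda(K^\gamma)>1-\eta$.

We now colour $S$ at random. Let $\mathscr P_1,\mathscr P_2,\dots$ be successively finer finite Borel partitions of $S$ which together separate points. Attach independent uniform variables on $[0,1)$ to the cells of $\mathscr P_s$. Give $x$ the colour $c_s(x)=j$ if the variable of its cell lies in
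\[
\Big[\sum_{j'<j}\beta_{j'}(x),\ \sum_{j'\le j}\beta_{j'}(x)\Big).
\]
Then $x$ receives colour $j$ with probability $\beta_j(x)$, and points in different cells are coloured independently. For $z\in K^\gamma$, put
\[
w_s(z,x)=\frac{1_{\{c_s(x)=c(z)\}}}{\beta_{c(z)}(x)},\qquad w_s(z)=\prod_{x\text{ vertex of }z}w_s(z,x),
\]
and put $w_s=0$ off $K^\gamma$. Each factor has mean $1$ and is at most $1/\gamma$. The random measure $w_s\Lambda$ retains only the pools whose vertices all carry the colour of the pool.

\medskip\noindent
{\bf Claim 1.} \emph{For each $G\in\mathscr G$, $\int Gw_s\,d\Lambda\to\int_{K^\gamma}G\,d\Lambda$ in mean square as $s\to\infty$.}

\begin{proof}[Proof of Claim 1]
Since $\Lambda$ is diffuse, the vertices of two independent pools $z,z'$ are almost surely all distinct. For large $s$ they lie in distinct cells. If $z,z'\in K^\gamma$, then $\mathbb E[w_s(z)]=\mathbb E[w_s(z)w_s(z')]=1$ for such $s$. By dominated convergence, the first two moments of the integral converge to those of the stated constant.
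\end{proof}

The density of $b(w_s\Lambda)$ with respect to $\PP$ is $\rho_s(\omega)=\int w_s(z)\,d\Lambda_\omega$.

\medskip\noindent
{\bf Claim 2.} \emph{$\mathbb E\int(\rho_s-1)^+\,d\PP\to0$ as $s\to\infty$.}

\begin{proof}[Proof of Claim 2]
Separating the factor which belongs to the vertex $\omega$ gives
\[
\rho_s(\omega)=\sum_{j:\ \beta_j(\omega)\ge\gamma}\frac{1_{\{c_s(\omega)=j\}}}{\beta_j(\omega)}\,I_{s,j}(\omega),\qquad
I_{s,j}(\omega)=\int_{\{z\in K^\gamma,\ c(z)=j\}}\ \prod_{x\ne\omega}w_s(z,x)\,d\Lambda_\omega .
\]
For almost every $\omega$, the other vertices are distinct and have atomless distributions under $\Lambda_\omega$. So the other vertices of two independent draws from $\Lambda_\omega$ are almost surely all distinct. As in Claim 1, $I_{s,j}(\omega)$ converges in mean square to
\[
I_j(\omega)=\Lambda_\omega\{z\in K^\gamma,\ c(z)=j\}\le\beta_j(\omega).
\]
Since $\omega$ has exactly one colour,
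\[
(\rho_s(\omega)-1)^+\le\gamma^{-1}\sum_j|I_{s,j}(\omega)-I_j(\omega)|.
\]
All these quantities are bounded uniformly in $s$ and $\omega$, and the claim follows.
\end{proof}

By the two claims, we can fix $s$ and a colouring such that
\[
\Big|\int Gw_s\,d\Lambda-\int G\,d\Lambda\Big|<2\eta\quad(G\in\mathscr G),\qquad\int(\rho_s-1)^+\,d\PP<\gamma\eta .
\]
Lemma \ref{lem:trim} gives $\Lambda'\le w_s\Lambda$ with $b(\Lambda')\le\PP$ and $\|w_s\Lambda-\Lambda'\|<\eta$. Corollary \ref{cor:fill} gives a diffuse $\Lambda''$ with $b(\Lambda'')=\PP-b(\Lambda')$, and $\|\Lambda''\|<3\eta$. Thus $\Lambda'+\Lambda''\in\mathscr D$, and its integral of each $G\in\mathscr G$ is within $6\eta$ of $\int G\,d\Lambda$.

The function $g=c_s/N$ satisfies $|F(z)-g(x)|<\eta$ at all vertices of $\Lambda'$-almost every pool. Hence $\mathrm{err}(\Lambda'+\Lambda'')\le4(k_0+1)\eta$. Since $\eta$ and $\mathscr G$ were arbitrary, the proof is complete.
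\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
Let $o^*$ be the outcome function of an $\HH$-equilibrium, and let $\varepsilon>0$. Apply Lemma \ref{lem:decomp}, which determines $k_0$, and then Lemma \ref{lem:smooth}. Fill the missing mass by Corollary \ref{cor:fill}. We obtain a diffuse $\Lambda_0$ with $b(\Lambda_0)=\PP$ and $\Lambda_0(K(o^*,\varepsilon))>1-\varepsilon$. Let $\Lambda$ and $\Psi$ be given by Theorem \ref{thm:match} with $K_*=K(o^*,\varepsilon)$. Define $\tilde\pi(\omega)$ to be the price of the pool $\Psi(\omega)$.

Draw $z$ from $\Lambda$, draw $i$ with probability $\alpha_i$, and put $\omega=\omega_i$. Then $\omega$ has distribution $\PP$, and almost surely
\[
z=\Psi(\omega)=\Psi(\tilde\pi(\omega)).
\]
Thus $\tilde\pi(\omega)$ and $z$ generate the same $\sigma$-algebra. The conditional distribution of the state given the price is therefore $\sum_j\alpha_j\delta_{\omega_j}$. Given the price and $\mathscr F_r$, it is the belief $\nu_{r,i}$ for the true pattern of $z$. Since $z$ is a pool, the first $d$ markets clear, and the last one clears by Walras' law. So $\tilde\pi$ and the corresponding demands form an REE. Its outcome at $\omega$ is $o(z,i)$, which is within $\varepsilon$ of $o^*(\omega)$ with probability greater than $1-\varepsilon$. Together with Proposition \ref{prop:rep}, this proves both inclusions.

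Finally, suppose that $(f,\pi)$ is an REE with $f\in\mathbf C(\E)$. By Proposition \ref{prop:rep}, $f(\cdot,\omega)$ is Walrasian under full information. The first order condition of type $0$ shows that the Walrasian price is $\pi(\omega)$. So $(\pi(\omega),\omega)\in K^1$ almost surely. On each cell $C$ of the common refinement of the $\Pi_r$, the outsiders' bundles are functions of the price. By feasibility, $X(\pi(\omega),\omega)=\phi_C(\pi(\omega))$ on $C$ for some Borel map $\phi_C$.

By (N$_2$), near almost every point of $K^1$ the price and some coordinate of $X$ form part of a coordinate system. Hence each set $\{X=\phi_C(p)\}$ is null in $K^1$, and projects to a null subset of $\Omega$. This contradicts (A$_2$).
\end{proof}

Nondegeneracy can also be checked directly in particular economies.

\begin{example}
Let $\ell=m=2$. There are two types, type $1$ has no private information, and
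\[
U_0(\omega,x)=(1+\omega^1+\omega^2)\sqrt{x^1}+\sqrt{x^2},\qquad U_1(\omega,x)=(1+\omega^1)\sqrt{x^1}+\sqrt{x^2}.
\]
The demand for the first good has a positive derivative in its expected coefficient and a negative derivative in its price. The coordinate $\omega_l^2$ moves $Z_l^\tau$ and no other component. This gives (N$_1$) and, together with the price derivative, (N$_3$)(b). If $j\ne i$ lies in the block of $i$, then $\omega_j^1$ moves $Z_i^\tau$, which gives (N$_3$)(a). Finally, $D_\omega X$ and $D_\omega(Z-X)$ are positive multiples of $(1,1)$ and $(1,0)$, which gives (N$_2$).

For every $\HH\supseteq\sigma(\omega^1+\omega^2)$, the updated utilities of both types are $\HH$-measurable. So the unique Walrasian equilibria of the economies $\E^\HH(\omega)$ form an $\HH$-equilibrium. Hence, whatever further information one chooses to give the outsiders, there is an REE in which they consume almost as if they had received it.
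\end{example}

\section{Concluding Remarks}\label{sec:conclusion}

When agents know their own utilities, REE allocations belong to the ex-post core \cite{BC,EMS}. For generic economies satisfying (A$_1$)--(A$_4$), Theorem \ref{thm:main} shows that the two sets still coincide if $m<\ell-2$, whereas they are disjoint if $m>\ell-1$. The disclosure core describes the REE allocations, up to closure, in every dimension other than $\ell-1$. Since $\mathbf C(\E)$ is a non-empty subset of $\mathbf D(\E)$, the closure cannot be omitted when $m>\ell-1$.

\medskip
Theorem \ref{thm:main}(ii) also limits what rational expectations can predict. The requirement that all public information be carried by the price imposes no restriction on allocations that survives small perturbations. The prices which achieve this are only known to be measurable. A theory that admits only continuous prices, or prices observed with error, may select a much smaller set.

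\medskip
Two limits of our result should be kept in mind. First, in the disclosure core a member of a blocking coalition draws no inference from the willingness of the others to join. Second, Lemma \ref{lem:decomp} uses the finiteness of the outsiders' types and partitions to reduce optimality to finitely many moment conditions. With several non-nested continuous private signals this reduction is unavailable, and we do not know whether the density statement remains true.

\end{document}
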